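\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\tk}{\theta^{(k)}}
\newcommand{\hel}{\mathsf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\Large\bf Minimax-Optimal Horizon Dependence for Mixtures of Known MDPs}
\author{Claude}
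\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning in which the transition kernel is an unknown convex combination of $d$ known kernels and each episode earns total reward at most one. For fixed $d\ge2$, fixed accuracy $\eps$ and horizon $H\to\infty$, we (1) show that every algorithm needs
\[
(1-o(1))\,\frac{d-1}{\eps}\cdot\frac{\ln H}{\ln\ln\ln H}
\]
episodes, and (2) prove a matching upper bound through an analysis of posterior sampling. The leading constants agree when the mixture weights are bounded away from zero, and are within a factor of two otherwise. Thus one unknown scalar already rules out the horizon-independent guarantees that hold for tabular MDPs. At the same time, the cost of the horizon is smaller than a single logarithm, whereas previous upper bounds are polylogarithmic. The lower bound embeds sequential hypothesis tests in an MDP. The upper bound shows that almost all regret can be charged to episodes that shrink the determinant of the posterior covariance by a factor of about $\ln\ln H$.
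\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), a learner looks for a good policy in an unknown Markov decision process (MDP) by running episodes of $H$ steps. If the total reward of an episode is at most one, a longer horizon does not change the scale of the returns. Jiang and Agarwal \cite{JA18} asked whether it must nevertheless increase the number of episodes. For time-homogeneous tabular MDPs it need not: the number of episodes can be bounded independently of $H$ \cite{LWY21,ZJD22,ZZFD26}.

Many systems have too many states for tabular guarantees, but their dynamics are known up to a few parameters. A basic model of this kind is a \emph{mixture of known MDPs}, in which the true kernel is a convex combination of $d$ given simulators \cite{MJTS20}. Equivalently, the system has known dynamics driven by hidden i.i.d.\ inputs with an unknown law on $d$ values, as in inventory control with unknown demand \cite{WSSW24}. These models are linear mixture MDPs \cite{AJSWY20}, for which the available ``horizon-free'' bounds retain powers of $\log H$.

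This paper determines the dependence on the horizon for mixtures of known MDPs. It is of order $\ln H/\ln\ln\ln H$. Table~\ref{tab:results} compares the bounds with earlier ones, and Sec.~\ref{sec:tech} explains where the triple logarithm comes from.

\subsection{Problem formulation and minimax sample complexity}

An \emph{ensemble} $\mathcal M$ consists of finite state and action spaces, an initial state $s_1$, a horizon $H$, a reward function $r\ge0$, and time-homogeneous transition kernels $P_1,\dots,P_d$. The sizes of the state and action spaces are unrestricted. For $0\le\alpha\le1/d$, put
\[
\Delta_\alpha=\Big\{\theta\in\mathbb R^d:\ \sum_i\theta_i=1,\ \min_i\theta_i\ge\alpha\Big\},\qquad P_\theta=\sum_{i=1}^d\theta_iP_i .
\]
Thus $\Delta_0$ is the whole simplex. A policy $\pi$ and a weight vector $\theta$ induce a law $\PP^\pi_\theta$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. We assume that $\sum_h r(s_h,a_h)\le1$ almost surely under every such law. The expected total reward is $V^\pi_\theta$, and $V^*_\theta=\max_\pi V^\pi_\theta$.

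The learner knows $\mathcal M$ but not $\theta$. It runs $K$ episodes, choosing actions adaptively and possibly at random, and then returns a policy $\hat\pi$. It observes the states, but not which of the $d$ kernels generated a transition. The \emph{minimax error} and the \emph{minimax sample complexity} are
\begin{align*}
\mathfrak E(K;H,d,\alpha)&=\sup_{\mathcal M}\ \inf_{\text{learner}}\ \sup_{\theta\in\Delta_\alpha}\E\big[V^*_\theta-V^{\hat\pi}_\theta\big],\\
\mathfrak N(H;d,\eps,\alpha)&=\min\{K:\ \mathfrak E(K;H,d,\alpha)\le\eps\}.
\end{align*}

\paragraph{Asymptotic notations.} We write
\[
\ell(H)=\frac{\ln H}{\ln\ln\ln H}.
\]
Constants in $O(\cdot)$ depend only on $d$. Terms $o(1)$ vanish as $H\to\infty$ with $d,\eps,\alpha$ and any auxiliary constants fixed. We also use $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $\|v\|_A^2=v^\top Av$.

\subsection{Related works}

For tabular MDPs, Wang et al.\ \cite{WDYK20} reduced the dependence on $H$ to polylogarithmic factors. Li, Wang and Yang \cite{LWY21} removed it at a cost exponential in the number of states, and Zhang, Ji and Du \cite{ZJD22} made the cost polynomial. Zhou et al.\ \cite{ZZFD26} recently obtained regret $\widetilde O(\sqrt{SAK}+S^8A^3)$ with $S$ states and $A$ actions, with no dependence on $H$.

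Modi et al.\ \cite{MJTS20} studied learning with convex combinations of known models. For the larger class of linear mixture MDPs, Zhang et al.\ \cite{ZYJD21} gave the first regret bound polylogarithmic in $H$. Kim et al.\ \cite{KYJ22} and Zhou and Gu \cite{ZG22} improved it to $\widetilde O(d\sqrt K+d^2)$. Wang et al.\ \cite{WZLS24} obtained bounds polylogarithmic in $H$ for general model classes. The sample complexities that follow from \cite{ZG22,WZLS24} contain at least two factors of $\log H$. The regret lower bound $\Omega(d\sqrt K)$ of \cite{ZG22} does not involve $H$. We know of no published lower bound for these classes that diverges with $H$ at fixed dimension and accuracy.

Posterior sampling for RL was proposed by Strens \cite{Strens00} and analyzed by Osband et al.\ \cite{ORV13}. Goo and Hong \cite{GH26} show that it is optimal for linear mixture MDPs up to logarithmic factors, which are the factors at issue here.

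Several of our tools have earlier origins. Hamidi and Bayati \cite{HB23} use the log-determinant of a non-Gaussian posterior covariance as a potential. Dong and Van Roy \cite{DV18} measure information about a discretized parameter. The passage from Bayesian to minimax bounds is as in \cite{BDKP15}. On the lower bound side, Li, Wang and Zhou \cite{LWZ19} obtain logarithmically many hard stages from one scalar by letting the information grow geometrically. In their contextual bandit an adversary advances the stages on a schedule. Our MDP is the same in every episode, and its stages are the checkpoints of a sequential test of the kind studied by Robbins \cite{Robbins70}.

\subsection{Our results}

The following two theorems determine the growth of $\mathfrak N$ with the horizon.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $d\ge2$, $\eps\in(0,1)$ and $\alpha\in(0,1/d)$. Then
\[
\mathfrak N(H;d,\eps,\alpha)\le(1+o(1))\frac{d-1}{\eps}\,\ell(H)
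\qquad\text{and}\qquad
\mathfrak N(H;d,\eps,0)\le(2+o(1))\frac{d-1}{\eps}\,\ell(H).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d\ge2$, $\eps\in(0,1)$ and $\alpha\in[0,1/d)$. Then
\[
\mathfrak N(H;d,\eps,\alpha)\ge(1-o(1))\frac{d-1}{\eps}\,\ell(H).
\]
Moreover, for each fixed $c\in(0,1)$ there are an ensemble with two actions and $O(H^3)$ states, and a prior on $\Delta_\alpha$, under which every learner using at most $c(d-1)\ell(H)/\eps$ episodes returns an $\eps$-optimal policy with probability $o(1)$.
\end{theorem}

\begin{remark}
By Markov's inequality, expected error $\eps\delta$ gives an $\eps$-optimal policy with probability $1-\delta$. Hence the $(\eps,\delta)$-PAC sample complexity also has order $\ell(H)$ for all fixed $d\geq 2$ and $\eps,\delta\in(0,1)$. The upper bound also covers any polytope of kernels with a fixed number of vertices, by taking the vertices as the ensemble.
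\end{remark}

\begin{table}[t]
\centering
\caption{Dependence of the number of episodes on $H$, for fixed $d$ and $\eps$.}\label{tab:results}
\begin{tabular}{l|c|c}
\hline
&Upper bound&Lower bound\\\hline
Previous results&$\mathrm{polylog}(H)$ \cite{KYJ22,ZG22,WZLS24}&no growth with $H$ \cite{ZG22}\\
This paper, $\alpha>0$&$(1+o(1))(d-1)\ell(H)/\eps$&$(1-o(1))(d-1)\ell(H)/\eps$\\
This paper, $\alpha=0$&$(2+o(1))(d-1)\ell(H)/\eps$&$(1-o(1))(d-1)\ell(H)/\eps$\\\hline
\end{tabular}
\end{table}

Together the theorems give the order of growth in all cases, and the exact leading constant when $\alpha>0$. We do not close the factor of two at $\alpha=0$. The results concern fixed $d$ and $\eps$, and the $o(1)$ terms decay very slowly, so they do not replace the bounds of \cite{ZG22} at moderate horizons. Posterior sampling attains our Bayesian bound for every finitely supported prior. The worst-case learner comes from the minimax theorem, and we make no claim about its running time.

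\subsection{Techniques and insights}\label{sec:tech}

For the upper bound, we compare each trajectory with the current posterior. If the trajectory would carry about $\ln K$ times more information than the posterior contains, then observing it makes large progress. If it carries less, the true and the sampled models assign it probabilities within a factor $K^{1/4}$ of each other, apart from rare exceptions. Such trajectories can therefore be counted under the law of the optimal policy in the true model. That law is the same in every episode, and we show that this makes their total contribution $o(K)$.

For the lower bound, the agent announces the bias of a coin, and the MDP tests the announcement at about $\ln H$ geometrically spaced sample sizes. A correct announcement must survive all the checkpoints, so each one oversamples by a factor of order $\ln\ln H$. A wrong announcement ends the useful part of the episode as soon as it is detected. Each attempt therefore multiplies the learner's sample size by about $\ln\ln H$, and reaching sample size $H$ takes $\ln H/\ln(\ln\ln H)$ attempts.

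\section{Upper bounds}\label{sec:upper}

We first bound the Bayesian regret of posterior sampling uniformly over priors, and then deduce Theorem~\ref{thm:upper}. Until Sec.~\ref{sec:together}, we assume that $\alpha>0$ and that $\ts$ is drawn from a finitely supported prior $\mu$ on $\Delta_\alpha$. In particular, all kernels $P_\theta$ under consideration have the same support.

\subsection{The posterior sampling algorithm}

For each $\theta$, fix an optimal deterministic Markov policy $\pi_\theta$. The algorithm is that of \cite{Strens00,ORV13}.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Posterior sampling.} Set $\mu_1=\mu$. For $k=1,\dots,K$:
\begin{enumerate}
\item Draw $\tk\sim\mu_k$, run $\pi_k=\pi_{\tk}$, and observe the trajectory $\tau_k$.
\item Set $\mu_{k+1}(\theta)\propto\mu_k(\theta)\,\PP^{\pi_k}_\theta(\tau_k)$.
\end{enumerate}
Return one of $\pi_1,\dots,\pi_K$, chosen uniformly at random.
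\end{minipage}}
\end{center}

Its Bayesian regret is $\mathrm{BR}(K)=\sum_{k\le K}\E[V^*_{\ts}-V^{\pi_k}_{\ts}]$, and its expected error is $\mathrm{BR}(K)/K$.

\subsubsection{Notations}

Let $\cF_k$ be generated by $(\theta^{(t)},\tau_t)_{t<k}$. Given $\cF_k$, the vectors $\ts$ and $\tk$ are independent with law $\mu_k$. Let $m_k$ and $\Sigma_k$ be the mean and covariance of $\mu_k$, and put
\[
\lambda=\alpha/H,\qquad\Gamma_k=\Sigma_k+\lambda I.
\]
By the definition of $\Sigma_k$ and the law of total variance,
\begin{equation}\label{eq:moments}
\E\big[\|\ts-m_k\|^2_{\Gamma_k^{-1}}\mid\cF_k\big]\le d,\qquad \E[\Gamma_k\mid\cF_t]\preceq\Gamma_t\quad(t\le k).
\end{equation}

For a transition $z=(s,a,s')$, let $\phi_z=(P_i(s'|s,a))_{i\le d}$ and $\psi_z(\theta)=\sqrt{\ip{\phi_z}{\theta}}$. Thus $\psi_z(\theta)^2=P_\theta(s'|s,a)$. For a trajectory $\tau$, let $E(\tau)$ be the multiset of transitions available along it: all $z=(s_h,a_h,s')$ with $h\le H$ and $\phi_z\ne0$. Define
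\[
W_k(\tau)=\sum_{z\in E(\tau)}\frac{\|\phi_z\|^2_{\Gamma_k}}{\ip{\phi_z}{m_k}},\qquad
D_k=\sum_{z\in E(\tau_k)}\big(\psi_z(\tk)-\psi_z(\ts)\big)^2,\qquad
\rho_k=\frac{\PP^{\pi_k}_{\tk}(\tau_k)}{\PP^{\pi_k}_{\ts}(\tau_k)}.
\]
The \emph{width} $W_k(\tau)$ measures posterior uncertainty along $\tau$, and $D_k$ measures the error of the sampled model along $\tau_k$. Call $z$ \emph{sharp} in episode $k$ if $\ip{\phi_z}{\tk}<\frac12\ip{\phi_z}{\ts}$. Let $\mathsf S_k$ be the event that $\tau_k$ takes a sharp transition, and let
\[
J_k=\sum_{z\in E(\tau_k)}\ip{\phi_z}{\ts}\,\one\{z\text{ is sharp}\}.
\]
For $K\ge16$, the analysis uses the parameters
\[
\beta=\ln\ln K,\qquad R=\frac{\ln K}{192\beta},\qquad B=\lceil\sqrt K\rceil,\qquad n=\lceil K^{1/8}\rceil .
\]

\subsubsection{Three kinds of trajectories}

Split the episodes into consecutive blocks of length $B$, with the last block possibly shorter. Let $j(k)$ be the first episode of the block containing $k$.

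\begin{definition}
In episode $k$, a trajectory $\tau$ is
\begin{itemize}
\item \emph{far} if $W_k(\tau)\ge R$;
\item \emph{old} if $W_t(\tau)<R$ for some $t<j(k)$;
\item \emph{new} if it is neither far nor old.
\end{itemize}
These $\cF_k$-measurable sets are denoted by $\mathrm{Far}_k$, $\mathrm{Old}_k$ and $\mathrm{New}_k$.
\end{definition}

Far trajectories shrink the posterior. Old trajectories depend on $\theta$ essentially through $O(\ln K)$ bits, which are learned quickly. A given trajectory can be new during only one block.

\subsection{Tight regret analysis}

\begin{proposition}\label{prop:bayes}
If $K\ge16$ and $\ln(1/\alpha)\le K^2$, then for every ensemble and every finitely supported prior on $\Delta_\alpha$,
\[
\mathrm{BR}(K)\le\frac{(d-1)\ln(1+H/\alpha)+K}{\ln\big(1+R/(d^2+d)\big)}+\frac{2dK}{\ln\ln K}+O(K^{15/16}).
\]
\end{proposition}

Since $\ts$ and $\tk$ have the same law, the expected regret of episode $k$ equals $\E[V^{\pi_k}_{\tk}-V^{\pi_k}_{\ts}]$. Returns lie in $[0,1]$, so this is at most the expected total variation distance between the two trajectory laws, which is $\E(1-\rho_k)_+$. Therefore
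\begin{equation}\label{eq:split}
\mathrm{BR}(K)\le\sum_{k=1}^K\Big(\Pr[\tau_k\in\mathrm{Far}_k]+\E\big[(1-\rho_k)_+\one\{\tau_k\in\mathrm{Old}_k\}\big]+\Pr[\tau_k\in\mathrm{New}_k]\Big).
\end{equation}
We bound the three sums in turn. We will use the following inequalities, valid for all $u>0$. They are parts (b)--(d) of Lemma~\ref{lem:hellinger} in Appendix~\ref{app:tools}, applied conditionally on $(\cF_k,\ts,\tk)$:
\begin{align}
\E\big[(1-\rho_k)_+\one\{D_k\le u\}\big]&\le\sqrt u,\label{eq:smallD}\\
\E\big[\rho_k^{-1}e^{-6D_k}\one\{\neg\mathsf S_k\}\big]&\le1,\label{eq:ratio}\\
\Pr[\mathsf S_k,\ J_k\le u]&\le u.\label{eq:intensity}
\end{align}

\subsubsection{Far trajectories}

\begin{lemma}\label{lem:far}
$\displaystyle\ln\Big(1+\frac R{d^2+d}\Big)\sum_{k=1}^K\Pr[\tau_k\in\mathrm{Far}_k]\le(d-1)\ln(1+H/\alpha)+K.$
\end{lemma}

\begin{proof}
Fix $k$, condition on $\cF_k$, and write $m=m_k$ and $\Gamma=\Gamma_k$. Let $z_h=(s_h,a_h,s_{h+1})$ be the transitions of $\tau_k$. Set
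\[
F_h=\sum_{z=(s_h,a_h,s'):\ \phi_z\neq0}\frac{\phi_z\phi_z^\top}{\ip{\phi_z}m},\qquad g_h=\frac{\phi_{z_h}}{\ip{\phi_{z_h}}m}.
\]
By Cauchy--Schwarz, $\ip{\phi_z}v^2/\ip{\phi_z}m\le\sum_i\phi_{z,i}v_i^2/m_i$. Summing over $s'$ gives $F_h\preceq I/\alpha$.

Define $w_h$ recursively as the largest number in $[0,1]$ such that $\sum_{l\le h}w_l\tr(\Gamma F_l)\le R$. It is determined before $s_{h+1}$ is drawn. Put $M=\sum_hw_hF_h$ and $Y=\sum_hw_hg_h$. Then
\[
\tr(\Gamma M)=W_k(\tau_k)\wedge R,\qquad\lambda M\preceq I.
\]

Let $\kappa=\sum_i\ts_i/m_i$, so that $\E\kappa=d$ and $\ip{\phi_z}{\ts}\le\kappa\ip{\phi_z}m$ for all $z$. Given $\ts$, $\tk$ and the trajectory up to $a_h$, the vector $g_h$ has mean $F_h\ts$, and $\|g_h\|_\Gamma^2$ has mean at most $\kappa\tr(\Gamma F_h)$. Orthogonality of martingale increments and $w_h^2\le w_h$ give
\[
\E\|Y-M\ts\|^2_\Gamma\le\E[\kappa\tr(\Gamma M)]\le dR.
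\]
Both $Y$ and $M$ are $\cF_{k+1}$-measurable, so the left side is at least $\E\tr(M\Gamma M\Sigma_{k+1})$. Also $\lambda\tr(M\Gamma M)\le\tr(\Gamma M)\le R$. Together with \eqref{eq:moments}, this shows that
\[
A=\Gamma^{-1}+\frac{M\Gamma M}{(d+1)R}\qquad\text{satisfies}\qquad\E\tr(A\Gamma_{k+1})\le d+1.
\]
Applying $\ln\det X\le\tr X-d$ to $X=A^{1/2}\Gamma_{k+1}A^{1/2}$, we get $\E[\ln\det A+\ln\det\Gamma_{k+1}]\le1$.

Let $\widetilde M=\Gamma^{1/2}M\Gamma^{1/2}$. Then
\[
\det A\cdot\det\Gamma=\det\Big(I+\frac{\widetilde M^2}{(d+1)R}\Big)\ge1+\frac{\tr\widetilde M^2}{(d+1)R}.
\]
If $\tau_k$ is far, then $\tr\widetilde M=R$ and so $\tr\widetilde M^2\ge R^2/d$. Removing the conditioning, we obtain
\[
\ln\Big(1+\frac R{d^2+d}\Big)\Pr[\tau_k\in\mathrm{Far}_k]\le\E[\ln\det\Gamma_k-\ln\det\Gamma_{k+1}]+1 .
\]
Now sum over $k$. We have $\Gamma_{K+1}\succeq\lambda I$, and $\Sigma_1\preceq I$ has rank at most $d-1$. The telescoping sum is therefore at most $(d-1)\ln(1+1/\lambda)$.
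\end{proof}

\subsubsection{Old trajectories and sharp transitions}

\begin{lemma}\label{lem:old}
Under the assumptions of Proposition~\ref{prop:bayes},
\[
\sum_{k=1}^K\Pr[\mathsf S_k]=O(K^{7/8}),\qquad\sum_{k=1}^K\E\big[(1-\rho_k)_+\one\{\tau_k\in\mathrm{Old}_k\}\big]=O(K^{15/16}).
\]
\end{lemma}

The proof uses a discretization that is renewed at the first episode $j$ of each block. Let $\zeta=1/(50d)$. Give each $\theta\in\Delta_\alpha$ the two labels
\begin{equation}\label{eq:labels}
\Big(\Big\lfloor\frac{\ln\theta_i}{\ln(1+\zeta)}\Big\rfloor\Big)_{i\le d}\qquad\text{and}\qquad\big\lfloor\sqrt d\,K^3\,\Gamma_j^{-1/2}(\theta-m_j)\big\rfloor,
\end{equation}
with floors taken coordinatewise. The \emph{cell} $\cC_j(\theta)$ is the set of points of $\Delta_\alpha$ with the same labels as $\theta$. Cells are convex. Since $\phi_z$ has nonnegative entries, every $\theta'\in\cC_j(\theta)$ satisfies
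\begin{equation}\label{eq:cell}
|\psi_z(\theta')-\psi_z(\theta)|\le\zeta\psi_z(\theta)\ \text{ for all }z,\qquad\|\theta'-\theta\|_{\Gamma_j^{-1}}\le K^{-3}.
\end{equation}

Fix an episode $k$ and write $j=j(k)$. For the analysis only, draw $\vartheta^1,\dots,\vartheta^n$ from $\mu_k$, independently of each other and of $(\ts,\tk,\tau_k)$ given $\cF_k$. Define
\[
\gap^l_z=\inf\big\{|\psi_z(\theta)-\psi_z(\theta')|:\theta\in\cC_j(\ts),\ \theta'\in\cC_j(\vartheta^l)\big\},\qquad
G_k=\sum_{l=1}^n\sum_{z\in E(\tau_k)}(\gap_z^l)^2 .
\]
The next lemma says that few episodes can distinguish these cells.

\begin{lemma}\label{lem:cells}
$\sum_{k\le K}\E[1\wedge G_k]=O(n\sqrt K\ln K)$.
\end{lemma}

\begin{proof}
Let $\iota_k$ be the mutual information between $\cC_j(\ts)$ and $\tau_k$, conditional on $(\cF_k,\tk)$. The sample $\tk$ is independent of $\ts$ given $\cF_k$. By the chain rule, the sum of $\iota_k$ over a block is therefore at most the entropy of $\cC_j(\ts)$ given $\cF_j$. This entropy is $O(\ln K)$ by Lemma~\ref{lem:entropy} in Appendix~\ref{app:proofs}. Hence $\sum_k\iota_k=O(\sqrt K\ln K)$.

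It remains to show that $\E[1\wedge G_k]\le6n\iota_k$. Condition on $(\cF_k,\tk)$, which fixes the policy. For a cell $C$ of positive mass, let $Q_C$ be the law of $\tau_k$ given $\ts\in C$. Under $Q_C$, the law of $s_{h+1}$ given the past is $P_{\bar\theta}(\cdot|s_h,a_h)$, where $\bar\theta$ is a weighted average of points of $C$. By convexity, $\bar\theta\in C$.

Take $C=\cC_j(\ts)$ and $C'=\cC_j(\vartheta^l)$, which are independent and identically distributed. Given both, $\tau_k$ has law $Q_C$. The sum of the squared one-step Hellinger distances between $Q_C$ and $Q_{C'}$ along $\tau_k$ is at least $\sum_{z\in E(\tau_k)}(\gap_z^l)^2$. With $\bar Q=\E Q_C$, Lemma~\ref{lem:hellinger}(a) gives
\[
\E\Big[1\wedge\sum_{z\in E(\tau_k)}(\gap^l_z)^2\Big]\le3\,\E\,\hel^2(Q_C,Q_{C'})\le6\,\E\,\hel^2(Q_C,\bar Q)\le6\,\E\,\mathrm{KL}(Q_C\|\bar Q).
\]
The middle step uses $\E\|X-X'\|^2\le2\E\|X-x\|^2$ for i.i.d.\ vectors $X,X'$ and any fixed $x$. After averaging over $(\cF_k,\tk)$, the right side is $6\iota_k$. Summing over $l$ finishes the proof.
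\end{proof}

The policy depends on $\tk$, so this argument does not apply to $\tk$ directly. The following lemma, proved in Appendix~\ref{app:proofs}, compares $\tk$ with the auxiliary samples on all transitions at once.

\begin{lemma}\label{lem:spanner}
With probability at least $1-d/(n+1)$, every transition $z$ satisfies
\begin{equation}\label{eq:spanner}
|\psi_z(\tk)-\psi_z(\ts)|\le3d\max_{l\le n}|\psi_z(\vartheta^l)-\psi_z(\ts)|.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:old}]
Let $\cG_k$ be the event that all of the following hold:
\begin{enumerate}
\item[(i)] Eq.~\eqref{eq:spanner} holds for all $z$;
\item[(ii)] $G_k\le K^{-1/8}$;
\item[(iii)] for every $t<j$, we have $\tr(\Gamma_t^{-1}\Gamma_j)\le K^2$, and $\|\theta-m_t\|_{\Gamma_t^{-1}}\le K$ for each $\theta\in\{\ts,\vartheta^1,\dots,\vartheta^n\}$.
\end{enumerate}
Given $\cF_t$, each $\vartheta^l$ has law $\mu_t$. By \eqref{eq:moments} and Markov's inequality, (iii) fails with probability at most $d(n+2)/K$. With Lemmas~\ref{lem:cells} and~\ref{lem:spanner}, we get
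\begin{equation}\label{eq:good}
\sum_k\Pr[\neg\cG_k]\le\frac{dK}{n+1}+O(nK^{5/8}\ln K)+d(n+2)=O(K^{7/8}).
\end{equation}

\underline{Sharp transitions.} Suppose that $\cG_k$ holds and $z$ is sharp. Then $|\psi_z(\tk)-\psi_z(\ts)|\ge\psi_z(\ts)/4$. By (i), some $l$ has
\[
x:=|\psi_z(\vartheta^l)-\psi_z(\ts)|\ge\psi_z(\ts)/(12d).
\]
By \eqref{eq:cell},
\[
\gap_z^l\ge x-\zeta\big(2\psi_z(\ts)+x\big)\ge x\big(1-\zeta(24d+1)\big)\ge x/2.
\]
Thus $\ip{\phi_z}{\ts}\le(24d)^2(\gap^l_z)^2$. Summing over sharp $z\in E(\tau_k)$ gives $J_k\le576d^2K^{-1/8}$ on $\cG_k$. The first claim now follows from \eqref{eq:intensity} and \eqref{eq:good}.

\underline{Old trajectories.} Suppose that $\cG_k$ holds and $W_t(\tau_k)<R$ for some $t<j$. Write $b_z=\|\phi_z\|_{\Gamma_t}$ and $p_z=\ip{\phi_z}{m_t}$, so that $\sum_{z\in E(\tau_k)}b_z^2/p_z<R$.

Take $\theta\in\{\ts,\vartheta^1,\dots,\vartheta^n\}$ and $\theta'\in\cC_j(\theta)$. Condition (iii) implies $\Gamma_t^{-1}\preceq K^2\Gamma_j^{-1}$, so (iii) and \eqref{eq:cell} give
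\[
|\ip{\phi_z}{\theta'-\theta}|\le b_z/K^2,\qquad\ip{\phi_z}\theta\ge p_z-Kb_z.
\]
We claim that
\begin{equation}\label{eq:osc}
(\psi_z(\theta')-\psi_z(\theta))^2\le\frac{2b_z^2}{Kp_z}.
\end{equation}
If $p_z\ge2Kb_z$, the left side is at most $\ip{\phi_z}{\theta'-\theta}^2/\ip{\phi_z}\theta\le2b_z^2/(K^4p_z)$. If $p_z<2Kb_z$, it is at most $|\ip{\phi_z}{\theta'-\theta}|\le b_z/K^2\le2b_z^2/(Kp_z)$. This proves \eqref{eq:osc}.

By the triangle inequality and \eqref{eq:osc}, for every $l$,
\[
(\psi_z(\vartheta^l)-\psi_z(\ts))^2\le2(\gap_z^l)^2+\frac{16b_z^2}{Kp_z}.
\]
Using (i) and (ii) and summing over $z\in E(\tau_k)$, we obtain
\[
D_k\le9d^2\big(2K^{-1/8}+16R/K\big)=O(K^{-1/8}).
\]
The second claim follows from \eqref{eq:smallD} and \eqref{eq:good}.
\end{proof}

\subsubsection{New trajectories}

This step dictates the choice of $R$. It also uses the fact that the initial state is the same in every episode.

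\begin{lemma}\label{lem:new}
Under the assumptions of Proposition~\ref{prop:bayes}, $\sum_{k\le K}\Pr[\tau_k\in\mathrm{New}_k]\le2dK/\beta+O(K^{7/8})$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, with probability at least $1-2d/\beta$, both $\theta=\ts$ and $\theta=\tk$ satisfy $\|\theta-m_k\|^2_{\Gamma_k^{-1}}\le\beta$. For such $\theta$,
\[
(\psi_z(\theta)-\psi_z(m_k))^2\le\frac{\ip{\phi_z}{\theta-m_k}^2}{\ip{\phi_z}{m_k}}\le\beta\,\frac{\|\phi_z\|^2_{\Gamma_k}}{\ip{\phi_z}{m_k}}.
\]
If in addition $\tau_k$ is new, then $D_k\le4\beta W_k(\tau_k)\le4\beta R$, and hence $e^{6D_k}\le K^{1/8}$. By \eqref{eq:ratio} and Markov's inequality,
\[
\Pr\big[\neg\mathsf S_k,\ e^{6D_k}\le K^{1/8},\ \rho_k<K^{-1/4}\big]\le K^{-1/8}.
\]
It follows that
\begin{equation}\label{eq:new}
\Pr[\tau_k\in\mathrm{New}_k]\le\frac{2d}\beta+\Pr[\mathsf S_k]+K^{-1/8}+K^{1/4}\,\E\big[\rho_k\one\{\tau_k\in\mathrm{New}_k\}\big].
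\end{equation}
The set $\mathrm{New}_k$ is $\cF_k$-measurable, and $\tk$ and $\ts$ have the same law given $\cF_k$. Therefore
\[
\E\big[\rho_k\one\{\tau_k\in\mathrm{New}_k\}\big]=\E\,\PP^{\pi_{\tk}}_{\tk}(\mathrm{New}_k)=\E\,\PP^{\pi_{\ts}}_{\ts}(\mathrm{New}_k).
\]
The measure $\PP^{\pi_{\ts}}_{\ts}$ does not depend on $k$. A trajectory $\tau$ can be new only in the block containing the first $t$ with $W_t(\tau)<R$, so it belongs to at most $B$ of the sets $\mathrm{New}_k$. Thus $\sum_k\PP^{\pi_{\ts}}_{\ts}(\mathrm{New}_k)\le B$ on every sample path. Summing \eqref{eq:new} over $k$ and applying Lemma~\ref{lem:old} proves the lemma.
\end{proof}

\subsubsection{Putting it together}\label{sec:together}

Substituting Lemmas~\ref{lem:far}, \ref{lem:old} and~\ref{lem:new} into \eqref{eq:split} proves Proposition~\ref{prop:bayes}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an ensemble and $K$. There are finitely many deterministic learners that return a deterministic Markov policy, and their errors lie in $[0,1]$. We apply the minimax theorem for bounded games in which one player has finitely many strategies. It gives a mixture of these learners whose worst-case error on $\Delta_\alpha$ equals the supremum, over finitely supported priors, of their best Bayesian error. Posterior sampling is a mixture of such learners. Hence $K\cdot\mathfrak E(K;H,d,\alpha)$ is at most the bound in Proposition~\ref{prop:bayes}.

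Fix $\gamma>0$. For fixed $\alpha>0$, take $K=\lceil(1+\gamma)(d-1)\ell(H)/\eps\rceil$. Then
\[
\ln\big(1+R/(d^2+d)\big)=(1+o(1))\ln\ln K=(1+o(1))\ln\ln\ln H.
\]
Thus $\mathfrak E(K;H,d,\alpha)\le\eps/(1+\gamma)+o(1)$, which is below $\eps$ for large $H$.

For $\alpha=0$, take $K=\lceil2(1+\gamma)(d-1)\ell(H)/\eps\rceil$ and use the learner for $\alpha'=1/(dHK^2)$. For large $H$ we have $\ln(1/\alpha')\le K^2$, and $\ln(1+H/\alpha')=(2+o(1))\ln H$. The error on $\Delta_{\alpha'}$ is again at most $\eps/(1+\gamma)+o(1)$.

Given $\theta\in\Delta_0$, let $\theta'=(1-d\alpha')\theta+\alpha'(1,\dots,1)\in\Delta_{\alpha'}$. At every state-action pair, $P_\theta$ and $P_{\theta'}$ differ by at most $1/(HK^2)$ in total variation. So the laws of the whole interaction differ by at most $1/K$, and the value of each policy differs by at most $1/K^2$. The error at $\theta$ thus exceeds the error at $\theta'$ by at most $3/K$. Since $\gamma$ was arbitrary, both claims follow.
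\end{proof}

\section{Lower bounds}

This section proves Theorem~\ref{thm:lower}. Sec.~\ref{sec:coin} builds a test for one coin and shows that passing it takes about $\ell(H)$ attempts. Sec.~\ref{sec:general} places $d-1$ such tests in series inside an MDP. Sec.~\ref{sec:linear} draws the consequence for linear mixture MDPs.

Throughout, $H$ is sufficiently large, and
\[
\mathcal I=\Big[\frac{\alpha+1/d}2,\ \frac1d\Big]\subseteq\Big[\frac1{2d},\frac12\Big].
\]
This is a fixed interval of positive length $|\mathcal I|$.

\subsection{Warmup: one unknown coin}\label{sec:coin}

\subsubsection{Construction of the test}

Let $q=\lceil2\ln\ln H\rceil$ and $n_j=4^jq$. Let $L$ be the largest integer with $n_L\le H/(4d)$. Then $n_L>H/(16d)$ and $L+1\le\ln H$.

A \emph{trial} on a coin with heads probability $x$ proceeds as follows. The agent first commits to a guess $y\in\{0,2^{-L},\dots,1-2^{-L}\}$. The coin is then flipped repeatedly in view of the agent. For $j=0,\dots,L$, let $\hat x_j$ be the frequency of heads among the first $n_j$ flips. At the first $j$ with $|\hat x_j-y|>2\cdot2^{-j}$, the trial stops and \emph{fails}. If there is no such $j$, it \emph{passes} after $n_L$ flips.

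Think of all $n_L$ flips of each trial as drawn in advance. Call the trial \emph{accurate} if $|\hat x_j-x|\le2^{-j}$ for all $j\le L$.

\begin{lemma}\label{lem:trial}
A trial is accurate with probability at least $1-2(\ln H)^{-3}$. An accurate trial passes if $|y-x|\le2^{-L}$. For any $y$, an accurate trial reveals at most $36q/(y-x)^2$ flips.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, each of the $L+1$ conditions fails with probability at most $2e^{-2q}\le2(\ln H)^{-4}$. The second claim is the triangle inequality.

For the third, suppose that the trial reveals $n_j$ flips. If $j\ge1$, it survived checkpoint $j-1$, so $|y-x|\le3\cdot2^{-(j-1)}=6\cdot2^{-j}$. The bound $|y-x|\le 6\cdot 2^{-j}$ is trivial for $j=0$. Hence $n_j=4^jq\le36q/(y-x)^2$.
\end{proof}

\subsubsection{The number of failed trials}

\begin{lemma}\label{lem:coin}
Fix $\gamma\in(0,1)$ and let $T=\lfloor(1-\gamma)\ell(H)\rfloor$. Let $x$ be uniform on $\mathcal I$. Suppose that an agent chooses each guess using the flips revealed so far and randomness independent of $x$ and of the coin's flips. Then, uniformly over agents, the probability that any of the first $T$ trials passes is $o(1)$.
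\end{lemma}

\begin{proof}
Let $y_t$ be the $t$-th guess, and let $N_t$ be the number of flips revealed in the first $t$ trials, with $N_0=0$. Define the normalized error
\[
U_t=\sqrt{1+N_{t-1}}\,|y_t-x|.
\]
Put $\delta=(\ln\ln\ln H)^{-1/2}$, which is at most $1/(2d)$ for large $H$. Let $\mathcal I_\delta$ be the set of points of $\mathcal I$ at distance at least $\delta$ from both endpoints.

We first show that $U_t$ is rarely small. Write $N=N_{t-1}$. Given the history up to and including $y_t$, the density of $x$ is $f(v)\propto v^{b}(1-v)^{N-b}$ on $\mathcal I$, where $b$ is the number of heads seen. On $\mathcal I$ we have $(\ln f)''\ge-4d^2N$. For $v\in\mathcal I_\delta$ and $0\le w\le\delta/\sqrt{1+N}$, it follows that
\[
f(v+w)+f(v-w)\ge2\sqrt{f(v+w)f(v-w)}\ge2e^{-2d^2Nw^2}f(v)\ge f(v).
\]
Integrating over $w$ gives $f(v)\le\sqrt{1+N}/\delta$. Hence $\Pr[U_t\le u,\ x\in\mathcal I_\delta]\le2u/\delta$ for all $u>0$, and
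\begin{equation}\label{eq:logU}
\E\big[(\ln(1/U_t))_+\one\{x\in\mathcal I_\delta\}\big]\le\int_0^\infty\frac{2e^{-v}}\delta\,dv=\frac2\delta.
\end{equation}

Suppose that the first $T$ trials are accurate. By Lemma~\ref{lem:trial},
\[
\frac{1+N_t}{1+N_{t-1}}\le1+\frac{36q}{U_t^2}\le37q\max\{1,U_t^{-2}\},
\]
and therefore
\[
\ln(1+N_T)\le T\ln(37q)+2\sum_{t\le T}(\ln(1/U_t))_+ .
\]
The first term on the right is $(1-\gamma+o(1))\ln H$. A passed trial forces $N_T\ge n_L>H/(16d)$. For large $H$, this requires $\sum_{t\le T}(\ln(1/U_t))_+\ge(\gamma/4)\ln H$. By \eqref{eq:logU} and Markov's inequality, the probability of a pass is at most
\[
\frac{2T}{(\ln H)^3}+\frac{2\delta}{|\mathcal I|}+\frac{8T}{\gamma\delta\ln H}.
\]
Since $T\le\delta^2\ln H$, all three terms tend to zero.
\end{proof}

\subsection{The lower bound proof for general $d$}\label{sec:general}

Given $c\in(0,1)$, fix $\gamma\in(0,(1-c)/3]$ such that $p=(1+\gamma)\eps\le1$.

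\subsubsection{Construction of the hard ensemble}

The MDP has two actions, a goal state and an absorbing sink. From $s_1$, under any action and any kernel, the episode \emph{enters} with probability $p$ and otherwise moves to the sink.

An episode that enters runs one trial on each of the coins $1,\dots,d-1$, in order. In each trial, the agent first spends $L$ steps choosing the binary digits of its guess. Each later step is one flip, and actions then have no effect. A failed trial leads to the sink, and passing all $d-1$ trials leads to the goal. The goal pays reward one and moves to the sink. All other rewards are zero.

The state records the current coin, the digits entered for it, and the numbers of flips and heads in the current trial. The rules are therefore time-homogeneous, and there are $O(2^Ln_L^2)=O(H^3)$ states. Collecting the reward takes at most $2+(d-1)(L+n_L)\le H$ steps.

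The kernels differ only at flips. Under $P_l$, coin $i$ shows heads if $l=i$ and tails otherwise. Under $P_\theta$, coin $i$ thus has heads probability $\theta_i$.

For the prior, draw $\theta_1,\dots,\theta_{d-1}$ independently and uniformly from $\mathcal I$, and set $\theta_d=1-\sum_{i<d}\theta_i\ge1/d$. Then $\theta\in\Delta_\alpha$. Guessing each $\theta_i$ to within $2^{-L}$ and applying Lemma~\ref{lem:trial} shows that
\begin{equation}\label{eq:opt}
V^*_\theta\ge p\big(1-2d(\ln H)^{-3}\big)=p-o(1).
\end{equation}

\subsubsection{Average-case analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a learner that uses $K\le c(d-1)\ell(H)/\eps$ episodes. Append one more episode that runs $\hat\pi$ and is forced to enter. If $\sigma$ is the probability that this episode reaches the goal, then $\E V^{\hat\pi}_\theta=p\sigma$. We show that $\sigma=o(1)$.

Fix a coin $i$. The other coins' biases and flips, the entry draws and the learner's randomness are independent of $\theta_i$ and of the flips of coin $i$. Lemma~\ref{lem:coin} therefore applies to the trials on coin $i$, padded at the end with arbitrary trials if there are fewer than $T$. By a union bound, with probability $1-o(1)$, no coin passes any of its first $T$ trials.

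On this event, the appended episode can reach the goal only if each coin has already failed at least $T$ trials. An episode contains at most one failed trial, so at least $(d-1)T$ of the first $K$ episodes must have entered. The number that enter is binomial with mean
\[
Kp\le(1-3\gamma)(1+\gamma)(d-1)\ell(H)\le(1-2\gamma)(d-1)\ell(H).
\]
By Chebyshev's inequality, it reaches $(d-1)T$ with probability $o(1)$. Thus $\sigma=o(1)$, uniformly over learners.

By \eqref{eq:opt}, the error averaged over the prior is at least $(1+\gamma)\eps-o(1)$, which exceeds $\eps$ for large $H$. Since $c<1$ was arbitrary, the bound on $\mathfrak N$ follows. Finally, an $\eps$-optimal policy must have value at least $\gamma\eps-o(1)$. By Markov's inequality, $\hat\pi$ has such a value with probability $o(1)$.
\end{proof}

\subsection{Lower bound for linear mixture MDPs}\label{sec:linear}

In the normalization of \cite{ZG22}, a linear mixture MDP has kernel $P(s'|s,a)=\ip{\varphi(s'|s,a)}{w}$, where $\|\sum_{s'}\varphi(s'|s,a)V(s')\|_2\le1$ for every $V$ with values in $[0,1]$.

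\begin{corollary}
Fix $\eps,\delta\in(0,1)$. Consider linear mixture MDPs of dimension two with $\|w\|_2\le\sqrt2$, two actions, known rewards and total reward at most one. No learner finds an $\eps$-optimal policy in all of them with probability $1-\delta$ using a number of episodes bounded by a function of $\eps$ and $\delta$ alone.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $d=2$, and take $\varphi(s'|s,a)=\phi_{(s,a,s')}/\sqrt2$ and $w=\sqrt2\,\theta$.
\end{proof}

The number of states in this construction grows with $H$, as it must by the tabular results \cite{LWY21,ZJD22}.

\appendix

\section{Probability tools}\label{app:tools}

For distributions on a finite set, let $\hel^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard inequalities $\mathrm{TV}\le\hel$ and $\hel^2\le\mathrm{KL}$. The next lemma collects elementary facts about the Hellinger process, whose general theory is in \cite{JS03}.

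\begin{lemma}\label{lem:hellinger}
Let $P,Q$ be laws of a sequence $x=(x_1,\dots,x_H)$ with the same finite support. Let $p_h,q_h$ be the conditional laws of $x_h$ given its past. Put $d_h=\hel^2(p_h,q_h)$, $D=\sum_hd_h$ and $\rho=Q(x)/P(x)$. Let $S_h=\{y:q_h(y)<p_h(y)/2\}$ and $J=\sum_hp_h(S_h)$, and let $\mathsf S$ be the event that $x_h\in S_h$ for some $h$. Then for all $u>0$:
\begin{enumerate}
\item[(a)] $\E_P[1\wedge D]\le3\hel^2(P,Q)$;
\item[(b)] $\E_P[(1-\rho)_+\one\{D\le u\}]\le\sqrt u$;
\item[(c)] $\E_P[\rho^{-1}e^{-6D}\one\{\neg\mathsf S\}]\le1$;
\item[(d)] $P(\mathsf S,\ J\le u)\le u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $P$, the conditional mean of $\sqrt{q_h(x_h)/p_h(x_h)}$ is $1-d_h/2\le e^{-d_h/2}$. Hence $\sum_x\sqrt{PQ}\,e^{D/2}\le1$. Since $e^{D/2}\ge1+D/2$ and $\sum_x\sqrt{PQ}=1-\hel^2(P,Q)/2$, we get $\sum_x\sqrt{PQ}\,D\le\hel^2(P,Q)$. Now multiply $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$ by $1\wedge D$ and sum over $x$.

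(b) We may assume that $u<1$. Let $Q'$ use the conditional law $q_h$ when $\sum_{l\le h}d_l\le u$, and $p_h$ otherwise. Then $Q'=Q$ on $\{D\le u\}$, so the left side is at most $\mathrm{TV}(P,Q')\le\hel(P,Q')$. The squared one-step distances $d_h'$ between $P$ and $Q'$ sum to at most $u$, so $\prod_h(1-d'_h/2)\ge1-u/2$. The ratio $\sqrt{Q'/P}\big/\prod_h(1-d_h'/2)$ has mean one under $P$. Thus $\E_P\sqrt{Q'/P}\ge1-u/2$, that is, $\hel^2(P,Q')\le u$.

(c) For numbers $q\ge p/2>0$,
\[
\frac{p^2}q=2p-q+(\sqrt p-\sqrt q)^2\big(1+\sqrt{p/q}\big)^2\le2p-q+6(\sqrt p-\sqrt q)^2.
\]
The right side is also nonnegative when $q<p/2$. Therefore $\sum_{y\notin S_h}p_h(y)^2/q_h(y)\le1+6d_h\le e^{6d_h}$. Taking conditional expectations successively gives (c).

(d) Let $J_{\le h}=\sum_{l\le h}p_l(S_l)$, which is determined before $x_h$. The probability is at most
\[
\E_P\sum_h\one\{x_h\in S_h,\ J_{\le h}\le u\}=\E_P\sum_hp_h(S_h)\one\{J_{\le h}\le u\}\le u.\qedhere
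\]
\end{proof}

\section{Additional proofs for Sec.~\ref{sec:upper}}\label{app:proofs}

\begin{lemma}\label{lem:entropy}
If $\ln(1/\alpha)\le K^2$, the entropy of $\cC_j(\ts)$ given $\cF_j$ is $O(\ln K)$.
\end{lemma}

\begin{proof}
Each coordinate of the first label in \eqref{eq:labels} takes at most $2+K^2/\ln(1+\zeta)$ values. Each coordinate $X$ of the second label is an integer with $\E[X^2\mid\cF_j]\le2dK^6+2$. Since $\sum_{x\in\mathbb Z}(1+x^2)^{-1}\le4$, the inequalities of Gibbs and Jensen bound the entropy of $X$ by $\ln4+\ln(1+\E[X^2\mid\cF_j])$. Summing over the $2d$ coordinates proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spanner}]
We combine barycentric spanners \cite{AK04} with a leave-one-out count as in \cite{Clarkson95}. Put $v_0=\tk-\ts$ and $v_l=\vartheta^l-\ts$ for $1\le l\le n$. Call an index \emph{covered} if its vector is a linear combination of at most $d$ of the other vectors, with coefficients in $[-1,1]$.

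Among $v_0,\dots,v_n$, choose a basis of their span with maximum volume. By Cramer's rule, every index outside this basis is covered, so at most $d$ indices are uncovered. The vectors are i.i.d.\ given $(\cF_k,\ts)$. Hence index $0$ is covered with probability at least $1-d/(n+1)$. In that case $|\ip{\phi_z}{v_0}|\le d\max_{l\ge1}|\ip{\phi_z}{v_l}|$ for all $z$.

Fix $z$ with $\phi_z\ne0$. Let $p=\ip{\phi_z}{\ts}$ and $\omega(x)=|x|/\sqrt{\max\{p,|x|\}}$. For $x\ge-p$,
\[
\frac{\omega(x)}3\le\big|\sqrt{p+x}-\sqrt p\big|=\frac{|x|}{\sqrt{p+x}+\sqrt p}\le\omega(x).
\]
The function $\omega$ increases with $|x|$ and satisfies $\omega(dx)\le d\,\omega(x)$. Applying these facts to $x=\ip{\phi_z}{v_l}$ for $l=0,\dots,n$ gives \eqref{eq:spanner}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AK04} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In \emph{STOC}, 2004.
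\bibitem{AJSWY20} A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang and L.~Yang. Model-based reinforcement learning with value-targeted regression. In \emph{ICML}, 2020.
\bibitem{BDKP15} S.~Bubeck, O.~Dekel, T.~Koren and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.
\bibitem{Clarkson95} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 1995.
\bibitem{DV18} S.~Dong and B.~Van Roy. An information-theoretic analysis for Thompson sampling with many actions. In \emph{NeurIPS}, 2018.
\bibitem{GH26} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem{HB23} N.~Hamidi and M.~Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. \emph{Operations Research}, 2023.
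\bibitem{JS03} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
\bibitem{JA18} N.~Jiang and A.~Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. In \emph{COLT}, 2018.
\bibitem{KYJ22} Y.~Kim, I.~Yang and K.-S.~Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. In \emph{NeurIPS}, 2022.
\bibitem{LWZ19} Yingkai Li, Yining Wang and Yuan Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In \emph{COLT}, 2019.
\bibitem{LWY21} Yuanzhi Li, Ruosong Wang and Lin F.~Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. In \emph{FOCS}, 2021. arXiv:2111.00633.
\bibitem{MJTS20} A.~Modi, N.~Jiang, A.~Tewari and S.~Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. In \emph{AISTATS}, 2020.
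\bibitem{ORV13} I.~Osband, D.~Russo and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. In \emph{NeurIPS}, 2013.
\bibitem{Robbins70} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 1970.
\bibitem{Strens00} M.~Strens. A Bayesian framework for reinforcement learning. In \emph{ICML}, 2000.
\bibitem{WSSW24} J.~Wan, S.~R.~Sinclair, D.~Shah and M.~J.~Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv preprint, 2024.
\bibitem{WDYK20} R.~Wang, S.~S.~Du, L.~F.~Yang and S.~M.~Kakade. Is long horizon RL more difficult than short horizon RL? In \emph{NeurIPS}, 2020.
\bibitem{WZLS24} Z.~Wang, D.~Zhou, J.~C.~S.~Lui and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\bibitem{ZJD22} Z.~Zhang, X.~Ji and S.~S.~Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. In \emph{COLT}, 2022. arXiv:2203.12922.
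\bibitem{ZYJD21} Z.~Zhang, J.~Yang, X.~Ji and S.~S.~Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. In \emph{NeurIPS}, 2021.
\bibitem{ZG22} D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. In \emph{NeurIPS}, 2022. arXiv:2205.11507.
\bibitem{ZZFD26} R.~Zhou, Z.~Zhang, M.~Fazel and S.~S.~Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
\end{thebibliography}

\end{document}
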